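# Quantum Matching Pursuit with Random Errors: a Separation between the Single-Error and Double-Error Versions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum matching pursuit builds a sparse representation from inner products estimated with precision $\xi$, at a cost of $\widetilde O(\sqrt m/\xi)$ per search over $m$ atoms. Bellante and Zanero proposed a *Single-error* version, which recomputes the selected coefficient, and a *Double-error* version, which keeps the estimate. Their experiments found no difference between the two. We prove a polynomial separation for a class of independent bounded errors that includes the uniform and triangular laws. On random dictionaries with $n^\alpha$ atoms in dimension $n$, where $\alpha>1$, Single-error with constant $\xi$ represents a fixed signal at a fixed tolerance with asymptotically optimal sparsity. On incoherent dictionaries, it selects only the correct atoms of a $K$-sparse signal with $\xi$ of order $1/\sqrt{\log K}$. In both settings, with a sparsity threshold that keeps the support well conditioned, Double-error needs $\Omega(\xi K^{3/2})$ iterations on every signal that requires $K$ atoms. Its searches therefore cost $\Omega(K^{3/2}\sqrt m)$ at any precision, against $\widetilde O(K\sqrt m)$ for Single-error. Assuming a quantum random access memory, we also give a quantum search that has triangular errors and keeps the original cost per iteration, up to logarithms.

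## I. Introduction

A sparse representation writes a signal of length $n$ as a combination of a few unit vectors, called atoms, taken from a dictionary of size $m$. Finding the sparsest one is NP-hard [1]. Matching pursuit [2] proceeds greedily: it sweeps the dictionary for the atom most correlated with the residual, subtracts its contribution, and repeats.

Bellante and Zanero [3] accelerated the sweep with quantum subroutines. Their algorithm performs $k$ iterations in time $\widetilde O(kn+k\sqrt m/\xi)$, and each inner product is wrong by at most $\xi$ times the norm of the residual. In its Single-error version, the error affects only the choice of the atom. In its Double-error version, it also affects the coefficient. Simulations with $\xi=0.01$ gave nearly the classical sparsity for both, which supported the slightly cheaper Double-error version.

In this work, we ask how large $\xi$ can be for each version when the errors are random. A signal spread evenly over $K$ atoms has correlations of order $1/\sqrt K$, so one might expect both versions to need $\xi\lesssim1/\sqrt K$. For independent errors with enough mass near the ends of their range, only Double-error does.

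Single-error tolerates errors far larger than the correlations it compares (Theorems 8 and 9). The winning atom tends to have an error close to the largest possible one, and among such atoms the true correlations decide. Double-error writes this large error into the solution. On incoherent and random dictionaries, it loses in iterations at least what a coarser precision saves per sweep (Theorem 10). For equal coefficients and vanishing cumulative coherence, its slowdown begins exactly at $\xi\sqrt K=1$ (Theorem 11).

Section II reviews earlier work. Section III defines the two versions and the error model, and Section IV collects our tools. Sections V and VI analyze Single-error and Double-error. Section VII implements the error model on a quantum computer and compares the running times.

## II. Related work

The quantum pursuit analyses that we know treat errors in the worst case. Besides [3], this includes the Lasso algorithm of Chen and de Wolf [4] and quantum orthogonal matching pursuit [5]. The latter takes a quantum state as its signal. Its recovery guarantee needs a precision proportional to $1/\sqrt K$, which gives order $K^{3/2}\sqrt m$ queries to the signal.

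Weak and approximate greedy algorithms [6, 7] allow errors that are a fraction of the largest correlation. Our errors can be much larger. Our recovery argument adapts that of Tropp [8] and of Gribonval and Vandergheynst [9]. It is known that a greedy step can be restricted to a random subset [10, 11], and Lemma 7 can be read as saying that bounded errors subsample implicitly, at all scales. For dense signals, the counting bound on sparsity is standard [12], and an exact greedy encoder with fresh random atoms at each step is analyzed in [13].

Our quantum sweep borrows the idea of variable-time search from Ambainis [14] and an inclusion–exclusion argument from Indyk [15]. To our knowledge, no previous work separates the two versions of [3].

## III. Matching pursuit with errors

### A. Notation

The dictionary $D\in\mathbb R^{n\times m}$ has unit columns $d_j$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, and $y_+=\max\{y,0\}$, entrywise on vectors. The notation $\widetilde O$ hides polylogarithmic factors.

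Let $E=D^TD-I$, and let $\mu=\max_{i,j}|E_{ij}|$ be the coherence. We call $D$ *$(p,\sigma)$-conditioned* if
$$\sigma\|v\|\le\|Dv\|\le\|v\|/\sigma\qquad\text{whenever }\|v\|_0\le p.$$
By Gershgorin's theorem, $\mu(p-1)\le1/4$ implies this with $\sigma=\sqrt3/2$.

A *random dictionary* has $m=\lceil n^\alpha\rceil$ independent atoms, uniform on the sphere, for a fixed $\alpha>1$. For these we set $\beta=\sqrt{2\ln(m/n)/n}$. *With high probability* means with probability $1-o(1)$ as $n\to\infty$.

### B. Problem statement

We normalize the signal so that $\|s\|=1$. For a tolerance $\epsilon\in(0,1)$, the optimal sparsity is
$$K_\epsilon=\min\{\|x\|_0:\ \|s-Dx\|\le\epsilon\}.$$

### C. Algorithm

Fix a precision $\xi\in(0,1]$ and a sparsity threshold $L\geq1$. The algorithm of [3] starts from $x=0$ and $r=s$. While $\|r\|>\epsilon$ and $\|x\|_0\le L$, it repeats three steps.

1. With $z=D^Tr$ and $w=\xi\|r\|$, find the index $J$ maximizing $|\bar z_j|$, where the estimates satisfy $|\bar z_j-z_j|\le w$.
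2. Add $z_J$ (Single-error) or $\bar z_J$ (Double-error) to $x_J$.
3. Set $r=s-Dx$.

A run *succeeds* if it reaches $\|r\|\le\epsilon$. Following the running time of [3], we call $k\sqrt m/\xi$ the *sweep cost* of $k$ iterations. The new residual satisfies
$$\|r'\|^2=\begin{cases}\|r\|^2-z_J^2&\text{(Single-error)},\\ \|r\|^2-z_J^2+(\bar z_J-z_J)^2&\text{(Double-error)}.\end{cases}\tag{1}$$

### D. Error model

Adversarial errors can make every estimate zero once $w\ge\max_j|z_j|$. The simulations of [3] instead inject bounded random errors, without specifying their law. We formalize this as follows.

**Definition 1 (Admissible errors).** The errors are *admissible* if $\bar z_j=z_j+wU_j$, where the $U_j$ are independent across atoms and iterations, share a symmetric density on $[-1,1]$ bounded by $1$, and satisfy
$$\Pr(U_j>1-u)\ge u^2/2\qquad(0\le u\le1).$$

The uniform law is admissible, and so is the triangular law with density $1-|u|$. All errors in Sections V and VI are admissible.

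## IV. Background

### A. Quantum subroutines

We use the quantum random access memory (QRAM) model of [3]. The dictionary is preprocessed, the states $|d_j\rangle$ and $|r\rangle$ take time $\widetilde O(1)$ to prepare, and updating the residual takes time $\widetilde O(n)$. As in [3, 4], we ignore the rounding of real numbers to polylogarithmically many bits.

**Lemma 2 (Inner product estimation [16]).** A circuit of size $\widetilde O(1/\eta)$ estimates $z_j$ within $\eta\|r\|$ on input $j$, with any prescribed inverse-polynomial failure probability.

**Lemma 3 (Listing [17]).** If at most $q$ of $N$ indices are marked, all of them can be found with $O(\sqrt{Nq}+q)$ queries and $\widetilde O(\mathrm{poly}(q)\sqrt N)$ gates.

**Lemma 4 (Approximate maximum [4, Theorem 2.4]).** Suppose a circuit estimates $y_i$ within $\eta$ on input $i\in\{1,\dots,N\}$, with failure probability at most $\delta^2/(2\cdot10^6N\log(1/\delta))$. Then $O(\sqrt N\log(1/\delta))$ calls to it and its inverse, and $\widetilde O(\sqrt N)$ other gates, find an $i$ with $y_i\ge\max_jy_j-2\eta$, with probability at least $1-2\delta$.

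### B. Random dictionaries

We write $d_j=g_j/\|g_j\|$ with independent $g_j\sim N(0,I/n)$. The first lemma gathers standard facts.

**Lemma 5 (Geometry).** Fix $A>0$ and $\eta,\epsilon\in(0,1)$. With high probability, a random dictionary has the following properties.

(a) It is $(An/\ln n,\sigma)$-conditioned, for some $\sigma=\sigma(A,\alpha)>0$.

(b) Every unit vector has inner product at least $(1-\eta)\beta$ with at least $n$ atoms.

(c) A given signal, independent of $D$, has $K_\epsilon\ge(1-\eta)n\ln(1/\epsilon)/\ln(m/n)$.

*Proof.* (a) With high probability all $\|g_j\|$ lie in $[1/2,2]$, so it suffices to treat the matrix $\Gamma$ with columns $g_j$. There are at most $e^{2\alpha An}$ supports $S$ of size $p=\lfloor An/\ln n\rfloor$. Since $\Pr(\|\Gamma_S\|>2+t)\le e^{-nt^2/2}$, all the operator norms $\|\Gamma_S\|$ are below a constant $B$ with high probability. For a fixed unit $v$, we have $\Pr(\|\Gamma v\|\le2\sigma)\le(2\sqrt e\,\sigma)^n$. On each support, the unit sphere has a $\sigma/B$-net of size $(3B/\sigma)^p=e^{o(n)}$. For small constant $\sigma$, a union bound gives $\|\Gamma v\|\ge\sigma$ for all $p$-sparse unit $v$.

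(b) A coordinate of a uniform unit vector has density $\Theta(\sqrt n)(1-t^2)^{(n-3)/2}$. Each cap $\{d:\langle d,r\rangle\ge(1-\eta)\beta\}$ therefore has measure $\rho\ge(n/m)^{(1-\eta)^2+o(1)}$, so $m\rho\ge n^{1+c}$ for some $c>0$. Caps have VC dimension at most $n+1$. By the relative Vapnik–Chervonenkis inequality [18], some such cap contains fewer than $m\rho/2$ atoms with probability at most $4(2m+1)^{n+1}e^{-m\rho/16}=o(1)$.

(c) The squared distance from $s$ to the span of $p$ given atoms has law $\mathrm{Beta}((n-p)/2,p/2)$. For $p=\Theta(n/\ln n)$, it is at most $\epsilon^2$ with probability at most $\epsilon^ne^{o(n)}$. A union bound over the $\binom mp=(m/n)^{(1+o(1))p}$ supports proves the claim. ∎

The entry $(Ex)_j$ is the interference of the other coefficients with atom $j$. A suitable $x$ can make it large. We need to know that this cannot happen to many atoms during one short run.

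**Lemma 6 (Interference along a run).** With high probability, a random dictionary has the following property, with $C=C(\alpha)$. Let $1\le M\le k\le n^2$. Let $x^{(0)}=0,x^{(1)},\dots,x^{(k)}$ have entries of magnitude at most $4^k$, with consecutive vectors differing in at most one entry. Then, for all distinct atoms $j_1,\dots,j_M$ and all times $t_1,\dots,t_M$,
$$\sum_{i=1}^M\frac{|(Ex^{(t_i)})_{j_i}|}{\max\{1,\|x^{(t_i)}\|\}}\le C\sqrt M\Big(1+\frac{k\ln n}{n}\Big).\tag{2}$$

*Proof.* Round entries of magnitude below $m^{-3}$ to zero, and round the others to a geometric grid with relative error $m^{-3}$. Each vector $x/\max\{1,\|x\|\}$ moves by at most $4m^{-5/2}$. The rows of $E$ have norm at most $\sqrt m$, so the sum changes by at most $1$. There are $n^{O(1)}$ grid values, hence $n^{O(k)}$ choices of the rounded sequence, the atoms, the times, and the signs of the terms.

For a fixed choice, the signed sum is $Y=\sum_{i,j}Q_{ij}\langle d_i,d_j\rangle$. The matrix $Q$ has zero diagonal and at most $M$ nonzero rows, each of norm at most $1$. The eigenvalues of its symmetric part thus satisfy $\sum\lambda_i=0$ and $\sum\lambda_i^2\le M$.

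Let $Y'$ be the same form evaluated on the $g_j$. For $0\le t\le n/(4\sqrt M)$,
$$\mathbb Ee^{tY'}=\prod_i(1-2t\lambda_i/n)^{-n/2}\le e^{2t^2M/n}\le e^{n/8}.$$
Moreover, $\mathbb E[Y'\mid D]=\kappa Y$ with $\kappa=(\mathbb E\|g_1\|)^2\ge1/2$. Jensen's inequality gives $\mathbb E\exp(nY/(8\sqrt M))\le e^{n/8}$, and so
$$\Pr\big(Y\ge\sqrt M(1+y)\big)\le e^{-ny/8}.$$
Take $y=C'k\ln n/n$ with $C'$ large, and apply a union bound over all choices, including $k$ and $M$. ∎

## V. The Single-error version

### A. Atom selection

The worst-case guarantee says that no correlation exceeds the selected one by more than $2w$. With admissible errors, the whole vector of excesses has Euclidean norm $O(w)$.

**Lemma 7 (Selection).** For every dictionary, every nonzero residual, and every $\tau\ge0$,
$$\Pr(|z_J|\le\tau)\le\exp\Big(-\frac{\|(|z|-\tau)_+\|^2}{8w^2}\Big).$$

*Proof.* If $|z_J|\le\tau$, then every estimate has magnitude at most $\tau+w$. Hence $\operatorname{sgn}(z_j)U_j\le1-u_j$ for all $j$, where $u_j=(|z_j|-\tau)_+/w$ and $\operatorname{sgn}(0)=1$. These events are independent. The $j$th has probability at most $1-u_j^2/2$ if $u_j\le1$, at most $1/2$ if $1<u_j\le2$, and zero otherwise. Each of these bounds is at most $e^{-u_j^2/8}$. ∎

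We will combine the lemma with the triangle inequality, which gives, for every set $S$ of atoms,
$$\|(|z|-\tau)_+\|\ge\|z_S\|-\tau\sqrt{|S|}.\tag{3}$$

### B. Sparse signals

First, let $s=Dx^*$, where $x^*$ has a support $S$ of size $K\le L$ and $\mu K\le1/4$. Suppose that only atoms of $S$ have been selected so far. Then $r=De$, with $e=x^*-x$ supported on $S$ and $\|e\|\le2\|r\|/\sqrt3$. Since $\|r\|^2=\langle z_S,e_S\rangle$, we have $\|z_S\|\ge\sqrt3\|r\|/2$.

Set $\tau=\|r\|/(3\sqrt K)$. Every atom outside $S$ has $|z_j|\le\mu\sqrt K\|e\|<\tau$, and the right side of (3) is at least $\|r\|/2$. By Lemma 7,
$$J\in S\quad\text{and}\quad z_J^2>\frac{\|r\|^2}{9K}\tag{4}$$
except with probability $e^{-1/(32\xi^2)}$. By (1), at most $\lceil18K\ln(1/\epsilon)\rceil$ such iterations reach the tolerance.

Next, let $s$ be any signal with $K=K_{\epsilon/2}$ finite, and let $x^*$ attain this sparsity. Suppose that $D$ is $(K+k,\sigma)$-conditioned and $L\ge k$. If the run is still going after $t<k$ iterations, then $e=x^*-x$ has at most $K+t$ nonzero entries and $\|r-De\|\le\|r\|/2$. Squaring gives
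$$2\langle z,e\rangle\ge\tfrac34\|r\|^2+\|De\|^2\ge\sqrt3\,\sigma\|r\|\|e\|.$$
Apply (3) to the support of $e$, with $\tau=\sigma\|r\|/(3\sqrt{K+t})$. Lemma 7 gives $|z_J|>\tau$ with probability at least $1-e^{-\sigma^2/32}$.

The squared residual therefore shrinks in expectation by the factor $1-\gamma/(K+t)$, where $\gamma=(1-e^{-\sigma^2/32})\sigma^2/9$. Counting it as zero after success, Markov's inequality bounds the probability of not succeeding within $k$ iterations by $\epsilon^{-2}(1+k/K)^{-\gamma}$. We have proved the following.

**Theorem 8 (Single-error on sparse signals).** Let the errors be admissible.

(a) Let $s$ be a combination of $K\le L$ atoms, let $\mu K\le1/4$, and let $k=\lceil18K\ln(1/\epsilon)\rceil$. With probability at least $1-ke^{-1/(32\xi^2)}$, Single-error selects only these atoms and succeeds within $k$ iterations.

(b) For all $\epsilon,\sigma,\delta\in(0,1)$ there is an integer $C$ with the following property. If $D$ is $((C+1)K_{\epsilon/2},\sigma)$-conditioned and $L\ge CK_{\epsilon/2}$, then, for every $\xi\le1$, Single-error succeeds within $CK_{\epsilon/2}$ iterations with probability at least $1-\delta$.

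At $\xi=0.01$, the failure probability in (a) is below $10^{-135}$ per iteration, however large $K$ is.

### C. Dense signals

Let $D$ be a random dictionary, fix a small $\eta>0$, and take $\tau=(1-2\eta)\beta\|r\|$. Lemma 5(b) gives, for every residual,
$$\|(|z|-\tau)_+\|^2\ge n\eta^2\beta^2\|r\|^2=2\eta^2\ln(m/n)\|r\|^2.$$
By Lemma 7, an iteration has $|z_J|\le\tau$ with probability at most $(m/n)^{-\eta^2/4}=o(1)$. By Markov's inequality, with high probability at most $\eta k$ of the first $k$ iterations do so. If the run lasts that long, (1) gives
$$\|r\|^2\le\exp\big(-k(1-\eta)(1-2\eta)^2\beta^2\big)$$
for Single-error. For Double-error, the same bound holds with an extra factor $e^{k\xi^2}$. Since $\eta$ is arbitrary, comparing with Lemma 5(c) yields the next theorem.

**Theorem 9 (Optimal sparsity at constant precision).** Fix $\epsilon\in(0,1)$. Let $D$ be a random dictionary, let $s$ be independent of it, and let the errors be admissible. With high probability,
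$$K_\epsilon=(1+o(1))\frac{n\ln(1/\epsilon)}{\ln(m/n)}.$$
Moreover, each of the following holds with high probability, provided that $L$ is at least the stated number of iterations.

(a) For any $\xi\le1$, Single-error succeeds within $(1+o(1))K_\epsilon$ iterations.

(b) For $\xi=a\beta$ with fixed $a<1$, Double-error succeeds within $(1+o(1))K_\epsilon/(1-a^2)$ iterations.

In (a), the errors may be of order one, although the correlations of $s$ with all the atoms are $O(\sqrt{\log n/n})$.

## VI. The Double-error version

### A. Success probability

A representation with $K$ atoms and bounded norm must contain many coefficients of size $O(1/\sqrt K)$. We show that, when $\xi\sqrt K$ is large, Double-error produces such coefficients only by chance.

Let $s$ be any signal, let $K=K_\epsilon$, and consider the first $k$ iterations. We treat two cases together:

- *incoherent*: $\mu L\le1/4$;
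- *random*: $L\le An/\ln n$, and $D$ satisfies Lemma 6 and Lemma 5(a) with constant $A+1$.

In both cases $D$ is $(L+1,\sigma)$-conditioned, with $\sigma=\sqrt3/2$ in the first. Set $\theta=\sigma\epsilon\xi/16$. We claim that
$$\Pr(\text{success within }k\text{ iterations})\le\frac{C_0k}{\theta K^{3/2}},\tag{5}$$
where $C_0=16$ in the incoherent case and $C_0=C_0(A,\alpha)\ge16$ in the random case.

Success requires $K\le L+1$ and $K\le k$, and (5) is trivial if its right side is at least one. We may therefore assume
$$K\le L+1,\qquad K\le k<\theta K^{3/2}/C_0.\tag{6}$$
In particular, $\theta\sqrt K>16$.

*The coefficient after an update.* Selecting atom $j$ sets its coefficient to $c_j+wU_j$, where
$$c_j=x_j+z_j=\langle d_j,s\rangle-(Ex)_j.$$
Call $j$ *heavy* if $|\langle d_j,s\rangle|>\epsilon\xi/8$. Call it *exposed* if $|(Ex)_j|>\theta\max\{1,\|x\|\}$ at the start of one of the iterations considered.

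At the start of an iteration we have $\|r\|>\epsilon$, so
$$\max\{1,\|x\|\}\le\frac{1+\|r\|}{\sigma}\le\frac{2\|r\|}{\sigma\epsilon}.$$
An atom that is neither heavy nor exposed thus always has $|c_j|\le w/4$.

*Few atoms are heavy.* Any set $H$ of at most $L+1$ heavy atoms satisfies
$$|H|(\epsilon\xi/8)^2\le\|D_H^Ts\|^2\le\sigma^{-2}.$$
Hence $|H|\le1/(4\theta^2)\le K/4$. Since $K/4<L+1$, there are at most $K/4$ heavy atoms in total.

*Few atoms are exposed.* In the incoherent case none is exposed, because
$$|(Ex)_j|\le\mu\sqrt L\|x\|\le\|x\|/\sqrt K\le\theta\|x\|.$$
In the random case, (1) shows that $\|r\|^2$ at most doubles per iteration, so the coefficients are bounded by $4^k$. Also, (6) gives $k\le n^2$. If $\lceil K/4\rceil$ atoms were exposed, Lemma 6 would give
$$\frac{\theta\sqrt K}2\le C\Big(1+\frac{k\ln n}n\Big)\le C(A+2)\frac kK.$$
This contradicts (6) once $C_0\ge2C(A+2)$.

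*Success requires many small coefficients.* A successful run ends with $\|x\|_0\ge K$ and $\|x\|\le2/\sigma$. At most $K/4$ of its coefficients exceed $\Delta=4/(\sigma\sqrt K)$ in magnitude. Thus at least $K/4$ atoms are neither heavy nor exposed and end with $0<|x_j|\le\Delta$.

Call an iteration *lucky* if $|c_J|\le w/4$ and $|c_J+wU_J|\le\Delta$. The last update of each of these atoms is lucky, so success requires at least $K/4$ lucky iterations.

*Lucky iterations are rare.* Condition on the past, and note that $\Delta/w\le1/(4\theta\sqrt K)\le1/4$. A lucky selection of $j$ requires $U_j$ to lie in a given interval of length $2\Delta/w$, contained in $[-1/2,1/2]$.

Now fix the errors of all the other atoms. If $j$ wins for some $U_j\in[-1/2,1/2]$, it also wins whenever $\operatorname{sgn}(z_j)U_j>1/2$. The latter event has probability at least $1/8$. Since the density of $U_j$ is at most one,
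$$\Pr(J=j\text{ and the iteration is lucky})\le\frac{2\Delta}w\cdot8\Pr(J=j).$$
Summing over $j$, an iteration is lucky with probability at most $4/(\theta\sqrt K)$. By Markov's inequality, $K/4$ lucky iterations occur with probability at most $16k/(\theta K^{3/2})$. This proves (5), and with it the following theorem.

**Theorem 10 (Double-error lower bound).** Suppose that $\mu L\le1/4$ and that the errors are admissible. For every signal, every $\epsilon\in(0,1)$, and every $\xi\le1$, Double-error succeeds within $k$ iterations with probability at most
$$\frac{300\,k}{\epsilon\,\xi\,K_\epsilon^{3/2}}.$$
For a random dictionary and $L\le An/\ln n$, the same bound holds with a constant $C(A,\alpha)$ in place of $300$. It holds with high probability over the dictionary, simultaneously for all signals and precisions.

### B. Precision threshold

We can locate the start of the slowdown exactly. Fix $\epsilon\in(0,1)$ and $a>0$. Consider instances with
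$$s=Dx^*,\quad\|x^*\|_0=K\le L,\quad K\to\infty,\quad\mu L\to0,\quad\xi=a/\sqrt K.\tag{7}$$
The vector $e=x^*-x$ always has at most $2L+1$ nonzero entries. Hence, uniformly along the run,
$$\|e\|=(1+o(1))\|r\|,\qquad|z_j-e_j|\le\mu\|e\|_1=o(\|r\|/\sqrt K).\tag{8}$$

Suppose that $a<1$, and fix $a'\in(a,1)$. Repeat the argument for (4) with $\tau=a'\|r\|/\sqrt K$. By (8), the right side of (3) is at least $(1-a'-o(1))\|r\|$. Except with probability $e^{-\Omega(K)}$, an iteration selects a correct atom and multiplies $\|r\|^2$ by at most $1-(a'^2-a^2)/K$. Thus $O(K)$ iterations suffice.

Now suppose that $a>1$ and that the nonzero entries of $x^*$ have equal magnitude. Consider the first $CK$ iterations, for a fixed $C$. By (1), $\|r\|^2\le e^{a^2C}$ throughout.

Call $h_j=\sqrt K|e_j|$ the *level* of atom $j$, and let $W=\sqrt Kw=a\|r\|$. Initially, the atoms of the support have level $1+o(1)$ and the others have level zero. A level changes only when its atom is selected, and by (8) it then becomes at most $W+o(1)$. All levels therefore stay bounded. By (1) and $\|r\|>\epsilon$, the value $W$ changes by $O(1/K)$ per iteration.

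Fix a small $u>0$, and let $h^*$ be the $\lceil\sqrt K\rceil$th largest level. Each of the top $\lceil\sqrt K\rceil$ atoms has $\sqrt K|\bar z_j|\ge h^*+W-u$ with probability bounded away from zero, independently of the others. With probability $1-o(1)$, the winner meets this bound in every iteration. We work on this event. The triangle inequality then gives
$$\text{new level of }J\ \ge\ h^*+W-h_J-u.\tag{9}$$

Call an iteration *exceptional* if $h_J>\max\{W+2u,\ h^*+u\}$. To count these, split time into $O(1)$ epochs, in each of which $W$ varies by less than $u/2$. Split the range of levels into $O(1)$ bins of width $u$.

In an exceptional iteration, the winner's bin lies above $h^*$, so it holds at most $\sqrt K$ atoms. It also lies above $W+u$, so the winner leaves it and no atom enters it during that epoch. There are therefore $O(\sqrt K)$ exceptional iterations. In every other iteration, (9) makes the new level at least $\min\{h^*,W\}-3u$.

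Finally, split time into rounds of $\lceil K/2\rceil$ iterations, and set $\ell_i=1-u-3iu$. Choose $u$ so that $\ell_i>\max\{1/a,\epsilon\}$ for all $i\le\lceil2C\rceil$. We claim that, through round $i$, every atom of the support has level at least $\ell_i$, unless it was selected in an exceptional iteration.

This is true at the start, with $i=0$. During round $i+1$, at least $K/2-O(\sqrt K)$ atoms of level at least $\ell_i$ are untouched, so $h^*\ge\ell_i$. As long as the claim holds, $\|r\|\ge(1-o(1))\ell_{i+1}$, and so $W\ge1\ge\ell_i$. The next nonexceptional iteration therefore produces a level of at least $\ell_i-3u=\ell_{i+1}$. This proves the claim, and shows that $\|r\|>\epsilon$ throughout.

**Theorem 11 (Sharp threshold).** Assume (7) and admissible errors. If $a<1$, Double-error succeeds within $O(K)$ iterations with probability $1-o(1)$. If $a>1$ and the nonzero coefficients have equal magnitude, then for every fixed $C$ it succeeds within $CK$ iterations with probability $o(1)$.

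The threshold depends on the range of the errors and not on their variance. The comparison of the two versions in [3] used $K=17$ and $\xi=0.01$, so that $\xi\sqrt K\approx0.04$. That small instance is outside our asymptotic setting, but this value suggests why no difference appeared.

## VII. A quantum sweep with triangular errors

We do not claim that the errors of Lemma 2 are admissible. To turn Section V into a quantum algorithm, we must sample the winner under an admissible law at the original cost.

### A. Quantum algorithm

The idea is to draw the errors first, and to spend precision only on atoms whose error is nearly extreme.

Let $\delta\in(0,1/2)$, let $\Lambda=\Theta(\log(m/\delta))$ be a sufficiently large integer, and set $q=50\Lambda$. If $m\le q$, we sweep classically. Otherwise, a random polynomial over a finite field provides $q$-wise independent triangular variables $U_j$, each computable in time $\widetilde O(1)$. Define
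$$X_j=|z_j+wU_j|,\qquad V_j=1-|U_j|,$$
and note that $\Pr(V_j\le v)=v^2$ for $v\in[0,1]$.

Consider the scales $v=1,1/2,\dots,v_0$, where $v_0$ is the first with $v_0^2\le1/m$. Atom $j$ is a *member* at scale $v>v_0$ if $v/2<V_j\le v$, and at scale $v_0$ if $V_j\le v_0$. At each scale, we proceed as follows.

1. Split the indices into $\lceil mv^2\rceil$ blocks of size at most $v^{-2}$. The value of a block is the largest $X_j$ among its members, or $-w$ if it has none.
2. Build a circuit that estimates this value within $vw/8$, by listing the members (Lemma 3) and estimating their inner products (Lemma 2).
3. Apply Lemma 4 to this circuit $q$ times. After each application, reset the value of the returned block to $-w$.
4. List the members of the returned blocks, and compute their $X_j$ classically.

The output is the atom with the largest $X_j$ found at any scale, together with $z_j+wU_j$.

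### B. Success probability

Choose $X_0$ so that $\sum_j\Pr(X_j>X_0)=\Lambda$. With fully independent errors, the winner exceeds $X_0$ except with probability $e^{-\Lambda}$.

We first show that limited independence barely changes the law of the winner. Condition on a value of $U_j$ with $X_j>X_0$. By the Bonferroni inequalities, the probability that no other atom beats $j$ lies between the inclusion–exclusion sums of orders $q-2$ and $q-1$. These sums are the same under $q$-wise and full independence, and they differ by at most $\Lambda^{q-1}/(q-1)!$. Integrating over $U_j$ and summing over $j$, the two laws of $(J,U_J)$ differ on $\{X_J>X_0\}$ by at most
$$\Lambda^q/(q-1)!\le2^{-q}.$$

Next, we show that the algorithm finds the winner. A block has at most one member in expectation, so it has $q$ or more with probability at most $1/q!$. There are $O(m)$ blocks over all scales.

Call $j$ a *contender* if $X_j+wV_j/2>X_0$, and set $y_j=(|z_j|+w-X_0)/w$. A contender has $V_j<2y_j$. On the other hand, $X_j>X_0$ whenever $V_j<y_j$ and $U_j$ has the sign of $z_j$. Therefore
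$$\Pr(j\text{ is a contender})\le4\Pr(V_j<y_j)\le8\Pr(X_j>X_0).$$
It follows that $q$ or more contenders occur with probability at most $(8\Lambda)^q/q!\le2^{-q}$.

Suppose that the winner exceeds $X_0$, that there are fewer than $q$ contenders, and that every block has fewer than $q$ members. If the winner's scale is $v_0$, its block is the only one at that scale. Otherwise, each block returned at its scale before its own contains a member $j$ with
$$X_j\ge X_J-vw/4>X_0-wV_j/2.$$
Each such block contains a different contender, so $q$ applications of Lemma 4 reach the winner.

The total error is $O(e^{-\Lambda}+m2^{-q})$, plus the failure probabilities of the subroutines. It can be made smaller than $\delta$ with polylogarithmic overhead.

### C. Running time

At scale $v$, listing a block costs $\widetilde O(1/v)$, and estimating its value costs $\widetilde O(1/(v\xi))$. Since $v\ge1/(2\sqrt m)$, step 3 takes time
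$$\widetilde O\Big(\sqrt{\lceil mv^2\rceil}\cdot\frac1{v\xi}\Big)=\widetilde O\Big(\frac{\sqrt m}\xi\Big).$$
The quadratic tail of the triangular law is what makes $v$ cancel. There are $O(\log m)$ scales, and step 4 computes polylogarithmically many inner products at each.

**Theorem 12 (Quantum sweep).** In the QRAM model, the pair $(J,\bar z_J)$ under independent triangular errors can be sampled within total variation distance $\delta$ in time $\widetilde O(n+\sqrt m/\xi)$, with polylogarithmic dependence on $1/\delta$.

We can now compare the two versions. Fix $\epsilon\in(0,1/2]$ and consider two families of instances.

- *Sparse*: $\mu L\le1/4$, and $s=Dx^*$ has $K\le L$ nonzero coefficients of equal magnitude.
- *Dense*: $D$ is a random dictionary, $s$ is independent of it, $K=n\ln(1/\epsilon)/\ln(m/n)$, and $L=\lceil2K\rceil$.

In both families, $K_\epsilon=\Theta(K)$. For the dense family, this is Theorem 9. For the sparse family, Gershgorin's theorem gives $\|x^*\|^2\ge4/5$. It also shows that every $x$ with at most $K/4$ nonzero entries has
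$$\|s-Dx\|^2\ge\tfrac{11}{16}\|x^*-x\|^2\ge\tfrac{11}{16}\cdot\tfrac34\cdot\tfrac45>\tfrac14.$$

For Single-error, we use Theorem 8(a) with $\xi=\Theta(1/\sqrt{\log(2K)})$, or Theorem 9(a) with $\xi=1$. We implement each sweep by Theorem 12, with $\delta$ a small multiple of $1/K$.

For Double-error, Theorem 10 forces $k/\xi=\Omega(K^{3/2})$. This order is attained with $\xi$ a small multiple of $1/\sqrt K$: by (1) and (4) in the sparse family, and by Theorem 9(b) in the dense one. The comparison is summarized below.

**Theorem 13 (Separation).** The following holds for the sparse family, and with high probability for the dense family.

(a) In the QRAM model, Single-error with the sweep of Theorem 12 and a suitable $\xi$ succeeds with probability at least $2/3$ in time $\widetilde O(Kn+K\sqrt m)$.

(b) For every admissible error law and every $\xi\in(0,1]$, Double-error needs sweep cost $\Omega(K^{3/2}\sqrt m)$ to succeed with probability $2/3$. This order is attained for a suitable $\xi=\Theta(1/\sqrt K)$.

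## VIII. Conclusions

Under independent bounded errors with enough mass near their extremes, the two versions of quantum matching pursuit are not equivalent. Recomputing the selected coefficient removes the polynomial cost of precision on the instances above. Keeping the estimate makes the sweeps more expensive by a factor $\sqrt K$, up to logarithms, however $\xi$ is chosen.

The lower bound concerns the Double-error update with a fixed precision and the cost accounting of [3], rather than all quantum algorithms. The guarantees for Single-error depend on the error law and fail for adversarial errors. Our separation does not cover the regime in which both $m$ and $K$ are proportional to $n$. We also leave open the exact threshold for dense signals, which Theorem 9(b) suggests is $\xi=\beta$.
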